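# FDR and power of SLOPE beyond Gaussian designs: a sharp moment condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sorted L-One Penalized Estimator (SLOPE) selects predictors using a decreasing sequence of penalties. Kos and Bogdan proved that, with slightly inflated Benjamini–Hochberg penalties, its False Discovery Rate (FDR) tends to 0 and its power tends to 1. They assumed a Gaussian design, strong signals and $k^2\log p=o(n)$, where $k$ is the number of signals, and they conjectured an extension to sub-Gaussian designs. We prove this conjecture in the range $k\log p=o(n)$. The FDR statement needs no assumption on the signal strength, and we find the exact signal threshold for the power. We then show that light tails are unnecessary once the columns have unit length. If the entries have only $\alpha>2$ bounded moments and $p/k$ is at least a power of $n$, the same conclusions hold provided that also $k=o\{n^{\alpha/2-1}(\log n/\log p)^{\alpha/2}\}$. A matching counterexample shows that this bound is sharp for large $p$, including its logarithmic factor. In particular, four moments are necessary and sufficient to cover the whole range $k\log p=o(n)$ at all polynomial growth rates of $p/k$. For uninflated penalties we give conditions under which the FDR tends exactly to the nominal level.

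## 1 Introduction

We study the selection of predictors in the linear model
$$Y=Xb^0+\epsilon ,$$
where $X$ is a random $n\times p$ matrix, $\epsilon\sim N(0,\sigma^2I)$ is independent of $X$, and $b^0$ has $k$ non-zero coordinates. For an orthogonal design, LASSO (Tibshirani, 1996) compares every coordinate of $X'Y$ with one threshold, as the Bonferroni correction does. The procedure of Benjamini and Hochberg (1995) instead compares the $r$-th largest magnitude with $\sigma z_r$, where
$$z_r=\Phi^{-1}\Big(1-\frac{qr}{2p}\Big),\qquad q\in(0,1).$$
SLOPE (Bogdan et al., 2015) builds these thresholds into a convex penalty:
$$\hat b\in\operatorname*{argmin}_b\Big\{\tfrac12\|Y-Xb\|^2+J(b)\Big\},\qquad J(b)=\sum_{r=1}^p\lambda_r|b|_{(r)},\qquad \lambda_r=\sigma(1+\delta)z_r. \tag{1.1}$$
Here $|b|_{(1)}\ge\dots\ge|b|_{(p)}$ and $\delta\ge0$. With $\delta=0$ and an orthogonal design, the FDR is at most $q$.

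For random designs, SLOPE attains minimax estimation rates (Su and Candès, 2016; Bellec et al., 2018). Its selection properties have been studied for fixed $p$ (Hejný et al., 2023) and for Gaussian designs with linear sparsity (Hu and Lu, 2019; Bu et al., 2023). For Gaussian designs with $k\log p=o(n)$, Su and Candès (2016, Section 1.4) explain informally why strong signals give $FDR\le q+o(1)$.

The closest result to ours is Theorem 2.1 of Kos and Bogdan (2020). It states that the FDR tends to 0 and the power to 1 when $\delta>0$, the entries of $X$ are i.i.d. $N(0,1/n)$, and
$$\frac kp\to0,\qquad \frac{k^2\log p}{n}\to0,\qquad \min_{b_j^0\neq0}|b_j^0|\ge2\sigma(1+\delta)\sqrt{2\log p}. \tag{1.2}$$
Those authors conjecture that independent sub-Gaussian entries suffice, and that the FDR statement does not need the last condition.

This raises the question of how heavy the tails of the predictors may be. Without column normalization, even noiseless $\ell_1$ recovery at the optimal sample size requires nearly $\log p$ moments (Lecué and Mendelson, 2017). Normalization is known to weaken the assumptions needed for restricted eigenvalue bounds and for inference with LASSO (Oliveira, 2013; Voltarelli and Oliveira, 2026). Eigenvalue bounds, however, do not determine which variables are selected.

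We prove both conjectures, in a wider sparsity range and with the exact signal threshold. Our main contribution is the sharp relation between the number of moments and the sparsity that SLOPE can handle.

## 2 Asymptotic Properties of SLOPE

### 2.1 False Discovery Rate and Power

Let $S=\operatorname{supp}(b^0)$, $k=|S|\vee1$ and $\ell=\log(p/k)$. Let $R=|\operatorname{supp}(\hat b)|$ count the discoveries and $V=|\operatorname{supp}(\hat b)\setminus S|$ the false ones. The FDR and the power are
$$FDR=\mathbb E\frac{V}{R\vee1},\qquad \Pi=\frac{\mathbb E(R-V)}{k}.$$
Statements about $\Pi$ assume $S\ne\emptyset$. All results hold for any measurable choice of minimizer in (1.1).

### 2.2 Asymptotic FDR and Power

We consider sequences of models with $n\to\infty$ and
$$k/p\to0,\qquad k\log p/n\to0. \tag{2.1}$$
The raw predictors form an $n\times p$ matrix $\xi$ with independent entries of mean 0 and variance 1. Its rows are identically distributed, but the law of an entry may depend on its column and on $n$. Write $\xi_j$ for the $j$-th column and $\bar X_j=\xi_j/\|\xi_j\|$, taking a fixed unit vector if $\xi_j=0$. We consider two classes of designs, in which $\kappa$, $c_0>0$ and $\alpha>2$ are constants.

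**(D1)** $\mathbb E\exp(\xi_{ij}^2/\kappa)\le2$, and either $X=\xi/\sqrt n$ or $X=\bar X$.

**(D2)** $\mathbb E|\xi_{ij}|^\alpha\le\kappa$, $X=\bar X$, $p/k\ge n^{c_0}$, and
$$k=o(k_\alpha),\qquad k_\alpha:=n^{\alpha/2-1}\Big(\frac{\log n}{\log p}\Big)^{\alpha/2}.$$

**Theorem 2.1.** *Fix $q\in(0,1)$ and $\delta,\eta>0$. Assume (2.1) and either (D1) or (D2).*

1. *$FDR\to0$, whatever the values of the non-zero coefficients.*
2. *If $\min_{j\in S}|b^0_j|\ge\sigma(1+\delta+\eta)\sqrt{2\log(p/k)}$, then $\Pi\to1$.*
3. *If $\max_{j\in S}|b^0_j|\le\sigma(1+\delta-\eta)\sqrt{2\log(p/k)}$, then $\Pi\to0$.*

The condition $k=o(k_\alpha)$ cannot be relaxed to $k=O(k_\alpha)$, even for strong signals.

**Theorem 2.2.** *Fix $q\in(0,1)$, $\delta>0$, $\alpha>2$ and $c\in(0,1)$. There is a constant $C_0$ with the following property. Suppose that (2.1) holds, $n^{C_0}\le p\le\exp(n^{1-c})$ and $\liminf k/k_\alpha>0$. Then there are matrices $\xi$ with i.i.d. symmetric entries of variance 1 and uniformly bounded $\alpha$-th moments, and vectors $b^0$ with $k$ non-zero coordinates satisfying the signal condition in (1.2), such that for $X=\bar X$*
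$$\liminf_{n\to\infty}P\Big(\frac V{R\vee1}\ge1-\frac kn\Big)\ge\frac1{8e}.$$
*In particular, $\liminf FDR\ge 1/(8e)$.*

Under slightly stronger growth conditions, the inflation $\delta$ can be removed.

**Theorem 2.3.** *Fix $q\in(0,1)$ and let $\delta=0$. Assume $k/p\to0$, $\log p=O(\log n)$ and $k\log^3n/n\to0$. Assume either (D1), or (D2) with $k=o(n^{\alpha/2-1}/\log^\alpha n)$.*

1. *If $R\to\infty$ in probability, then $V/(R\vee1)\to q$ in probability and $FDR\to q$.*
2. *If $k\to\infty$ and $\min_{j\in S}|b^0_j|/\sigma-\sqrt{2\log(p/k)}\to\infty$, then $\Pi\to1$ and $FDR\to q$.*

Section 3 derives Theorems 2.1 and 2.3 from several auxiliary results. The Appendix contains the remaining proofs, including that of Theorem 2.2.

**Remark 2.4 (The number of moments).** If $\log p=O(\log^2n)$, then (2.1) implies $k=o(k_4)$. Four moments therefore give the same sparsity range as sub-Gaussian tails. If $\alpha<4$ and $p$ is a large power of $n$, the range is exactly $k=o(n^{\alpha/2-1})$. For polynomial $p/k$, three moments already cover the sparsity allowed in (1.2).

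**Remark 2.5 (The signal strength).** The theorem of Kos and Bogdan is a special case of Theorem 2.1 under (D1). The level $\sigma\sqrt{2\log(p/k)}$ is the boundary for multiple testing even in the Gaussian sequence model (Abraham et al., 2024). Since $\delta$ and $\eta$ are arbitrary, SLOPE comes arbitrarily close to this level without knowing $k$ or the law of the predictors.

## 3 Roadmap of the Proof

We first solve SLOPE on a small random set of columns, and approximate each coordinate of the resulting score vector. We then check that this restricted solution solves the full problem.

By scaling, take $\sigma=1$. Put $N=\log(np)$. Condition (2.1) implies $kN/n\to0$, because either $k\le\sqrt n$ or $N\le3\log p$. We write "whp" for "with probability tending to one". The positive constants $c,C$ may change from line to line and do not depend on $n$ or $b^0$. Inequalities are asserted for large $n$.

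Let $\phi$ be the standard normal density and $\Psi(z)=2(1-\Phi(z))$, so that $\Psi(z_r)=qr/p$. Gaussian tail bounds and $r!\ge(r/e)^r$ give
$$c\log\frac{ep}r\le z_r^2\le2\log\frac p{qr},\qquad \sum_{i\le r}z_i^2\le2r\log\frac{ep}{qr}. \tag{3.1}$$
Moreover, $z_r\sim\sqrt{2\log(p/r)}$ when $r/p\to0$.

### 3.1 Support of the SLOPE estimator

Let $x$ have $r$ non-zero coordinates and let $g\in\partial J(x)$. Then
$$\langle g,y\rangle\le J(y)\ \text{ for all }y,\qquad g_j\operatorname{sgn}(x_j)\ge\lambda_r\ \text{ if }x_j\ne0,\qquad |g_j|\le\lambda_{r+1}\ \text{ if }x_j=0. \tag{3.2}$$
The first property holds for every norm. For the other two, shrinking a non-zero coordinate by a small $h$ lowers $J$ by at least $h\lambda_r$, and changing a zero coordinate to $\pm h$ raises $J$ by $h\lambda_{r+1}$.

For $B\subset\{1,\dots,p\}$, let $u^B$ be the minimizer of smallest Euclidean norm of
$$\tfrac12\|\epsilon-Xu\|^2+J(b^0+u)\qquad\text{subject to }\operatorname{supp}(u)\subset B. \tag{3.3}$$
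Thus coefficients outside $B$ are held at their true values, and $u^B$ involves only the columns in $B$. By optimality,
$$\text{some }g\in\partial J(b^0+u^B)\text{ agrees with }X'(\epsilon-Xu^B)\text{ on }B. \tag{3.4}$$

Given $A\supset S$, define
$$T=b^0+u^A+X'(\epsilon-Xu^A).$$
This is the vector $T$ of Kos and Bogdan (2020), evaluated at the restricted solution. Borrowing a term from Blanchard and Roquain (2008), call a set $B$ *self-consistent* if $|T_j|\ge\lambda_{|B|}$ for all $j\in B$.

**Lemma 3.1.** *Suppose that $X_A$ is injective and that every self-consistent set lies in $A$. Then $\hat b=b^0+u^A$ is the unique solution of (1.1). Its support is self-consistent, and $|T_j|\le\lambda_{R+1}$ outside the support. Moreover,*
$$\#\big\{j:\hat b_j=0,\ |T_j|\ge(1+\delta)(\sqrt{2\ell}+1)\big\}\le(e/q)\,k\,e^{-\sqrt{2\ell}}. \tag{3.5}$$

*Proof.* Put $\tilde b=b^0+u^A$ and $U=T-\tilde b$. By (3.4), $\tilde b$ minimizes the strictly convex function $\frac12\|T-x\|^2+J(x)$ among vectors supported in $A$. The unconstrained minimizer $x^*$ satisfies $T-x^*\in\partial J(x^*)$. By (3.2) its support is self-consistent, so it lies in $A$. Hence $x^*=\tilde b$ and $U\in\partial J(\tilde b)$, which means that $\tilde b$ solves (1.1).

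Every solution $b$ has the same fitted values, so $U\in\partial J(b)$. By (3.2), $|T_j|\ge|U_j|$ for all $j$. Therefore the support of $b$ is self-consistent and lies in $A$, and injectivity gives $b=\tilde b$.

Outside the support, $T_j=U_j$, so $|T_j|\le\lambda_{R+1}$. If the set in (3.5) has $s\ge1$ elements, then (3.2) and (3.1) give
$$\sqrt{2\ell}+1\le s^{-1}\sum_{i\le s}z_i\le\sqrt{2\log(ep/(qs))}.$$
This implies (3.5). ∎

### 3.2 Coordinatewise approximation of the score vector

Put $Z_j=\bar X_j'\epsilon$. Given $\xi$, each $Z_j$ is exactly standard normal. We call deterministic sequences $(t,K,\rho)$, with $K$ an integer, *admissible* if
$$1\le t\le C\sqrt N,\qquad 2k\le K\le p,\qquad p\phi(t)/t=o(K),\qquad KN/n\to0,$$
and the following holds.

- Under (D1), $\rho=\sqrt{K\ell/n}$.
- Under (D2), with $\tau=\rho\sqrt{\log n/N}$ and $L=\tau\sqrt n$,
$$\rho\to0,\qquad \rho^2\ge KN/n,\qquad nKL^{-\alpha}\to0, \tag{3.6}$$
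and either $N=O(\log n)$ or $p\phi(t)/t\to0$.

Note that (3.6) implies $K\log n\le L^2\le n$ and $N\le n^{1-2/\alpha}\log n$.

Fix an admissible triple. Using independent uniform variables $\omega_j$ on $[0,1]$, independent of the data, define
$$A=S\cup\{j:\omega_j\le\pi(Z_j)\},\qquad \pi(z)=\min\{1,e^{2t(|z|-t)}\}.$$
The set $A$ contains every $j$ with $|Z_j|\ge t$. It is a randomized version of the resolvent set of Su and Candès (2016), and is used only in the proof. The randomization ensures that conditioning on $A$ has little effect on the law of a single row.

**Lemma 3.2.** *The following statements hold whp.*

1. *$|A|\le K$ and $\|Z\|_\infty\le2\sqrt N$.*
2. *Under (D1), $\|X_B'X_B-I\|\le C\rho$ whenever $|B|\le K$. Under (D2), $|\xi_{ij}|\le L$ for all $i$ and all $j\in A$.*
3. *$\|Xh\|\ge c\|h\|$ for all $h$ supported in $A$.*
4. *$\|Xu^B\|\le C\rho\sqrt n$ for all $B\subset A$.*

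The next lemma says that a normalized heavy-tailed column has sub-Gaussian projections in directions without large coordinates. Under (D1), let $[w]=\|w\|/\sqrt n$ for $w\in\mathbb R^n$. When only moments are assumed, we allow $w=(w_1,\dots,w_n)$ with $w_i\in\mathbb R^d$, and let
$$[w]=\Big(\frac1n\sum_i\|w_i\|^2\Big)^{1/2}+\frac{\max_i\|w_i\|}{\sqrt{\log n}}.$$

**Lemma 3.3.** *Assume either (D1), or $\mathbb E|\xi_{ij}|^\alpha\le\kappa$ with $\alpha>2$ and $N\le n^{1-c}$. There is a constant $C_1$, not depending on $d$, such that for deterministic $w$ and $1\le s\le3N$,*
$$P\Big(\Big\|\sum_i\bar X_{ij}w_i\Big\|>C_1\sqrt s\,[w]\Big)\le Ce^{-s}.$$
*Under (D1), the same holds with $\xi/\sqrt n$ in place of $\bar X$.*

To use this lemma under (D2), we must bound every coordinate of the prediction error.

**Lemma 3.4.** *Assume (D2), and let $x_i$ be the $i$-th row of $X_A$. Then whp*
$$\max_i\|x_i\|\le C\tau,\qquad \|Xu^A\|_\infty\le C\tau\big(\sqrt N+\|u^A\|_\infty\big).$$

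These three lemmas yield the central estimate.

**Proposition 3.5.** *There are a constant $C_2$ and random variables $G_j\ge0$, with $P(G_j\ge x)\le Ce^{-cx^2}$ for all $x\ge0$, such that whp*
$$\|T-b^0-Z\|_\infty\le\gamma:=C_2\rho\sqrt N,\qquad |T_j-Z_j|\le C_2\rho\,G_j\quad\text{for all }j\notin A.$$

Lemma 3.4 is proved by removing one row, and Proposition 3.5 by removing one column. This pair of operations goes back to El Karoui et al. (2013). Han and Shen (2023) use related coordinatewise bounds to prove universality when $n$ and $p$ are proportional.

Finally, we need to count large null scores. Let $V_0(z)=\#\{j\notin S:|Z_j|\ge z\}$.

**Lemma 3.6.** *We have $\sup_{z\ge0}|V_0(z)/p-\Psi(z)|\to0$ in probability. If $N=O(\log n)$, then for every sequence $M\to\infty$,*
$$\sup_{z\ge0:\ p\Psi(z)\ge M}\Big|\frac{V_0(z)}{p\Psi(z)}-1\Big|\to0\quad\text{in probability}.$$

### 3.3 Proof of Theorem 2.1

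Passing to subsequences, we may assume that $\log p/\log n$ is bounded or tends to infinity. Take $K=2k$ and $t=(1+\delta/4)\sqrt{2\ell}$. Then
$$p\phi(t)/t\le k(k/p)^{\delta/2}=o(K).$$
Since $k\le n$, this bound tends to zero when $\log p/\log n\to\infty$.

Under (D2) we have $N\asymp\log p\asymp\ell$, so $nKL^{-\alpha}\asymp\rho^{-\alpha}k/k_\alpha$. Thus (3.6) holds if $\rho\to0$ slowly enough. Under either design assumption, the triple is admissible and $\gamma=o(\sqrt\ell)$.

Define the nondecreasing functions
$$F_1(r)=V_0\big((1+\delta/2)z_r\big),\qquad F_2(r)=\#\{j:C_2\rho G_j\ge\delta z_r/2\}.$$
The function $\Psi(z)e^{z^2/2}$ is decreasing. Together with (3.1), this gives a constant $\beta>0$ such that, uniformly in $r\le p$,
$$\mathbb EF_1(r)\le qre^{-\delta z_r^2/2}\le r(r/p)^\beta,\qquad \mathbb EF_2(r)\le Cp\Big(\frac r{ep}\Big)^{c/\rho^2}\le o(1)\frac{r^2}p.$$
Splitting the range of $r$ into dyadic intervals, we obtain, for every $r_1\le p$,
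$$\mathbb E\max_{r\le r_1}\frac{F_1(r)}r\le C\Big(\frac{r_1}p\Big)^\beta,\qquad \mathbb E\max_{r\le p}\frac{F_2(r)}r\to0. \tag{3.7}$$
Lemma 3.6 also gives $F_1(r)\le qr+o_P(p)$ uniformly in $r$. Use this for $r>ap$, use (3.7) for $r\le ap$, and let $a\downarrow0$. It follows that whp
$$F_1(r)+F_2(r)\le\frac{1+q}2\,r\qquad\text{for all }r\le p.$$

Work on this event and on the events of Lemma 3.2 and Proposition 3.5. Let $B$ be self-consistent with $|B|=r\ge1$. Every element of $B\setminus A$ is counted by $F_1(r)$ or $F_2(r)$. Hence $r\le K+(1+q)r/2$, and so
$$r\le r_1:=\lceil4k/(1-q)\rceil.$$
Since $z_{r_1}\sim\sqrt{2\ell}$, each $j\in B\setminus S$ satisfies
$$|Z_j|\ge(1+\delta)z_r-\gamma\ge(1+\delta/2)z_r\ge t.$$
Therefore $B\subset A$ and $|B\setminus S|\le F_1(r)$.

Lemma 3.1 now applies. Taking $B=\operatorname{supp}(\hat b)$ and using (3.7), we get
$$FDR\le C(r_1/p)^\beta+o(1)\to0.$$

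In part 2, a missed signal is either one of the $o(k)$ indices in (3.5), or satisfies $|Z_j|\ge\eta\sqrt{2\ell}-(1+\delta)-\gamma$. This threshold tends to infinity, so the expected number of signals of the second kind is $o(k)$. Hence $\Pi\to1$.

In part 3, a selected signal has $|T_j|\ge\lambda_{r_1}$, and therefore $|Z_j|\ge(\eta-o(1))\sqrt{2\ell}$. The expected number of such signals is $o(k)$, so $\Pi\to0$. ∎

### 3.4 Proof of Theorem 2.3

Let the integers $m\to\infty$ slowly, and put $r_1=mk$, $K=m^2k$ and $t=z_{2r_1}$. Then $p\phi(t)/t=O(r_1)=o(K)$. If $m$ grows slowly enough, the assumptions allow an admissible choice with $\rho N\to0$. Hence $\gamma\sqrt N\to0$.

Since $|(\log\Psi)'(z)|\le1+z$ for $z\ge0$, we have $\Psi(z_r\pm2\gamma)/\Psi(z_r)\to1$ uniformly in $r\le p$. In particular, $z_{r_1}-\gamma\ge t$. By Lemma 3.6, for every $M\to\infty$,
$$\max_{M\le r\le p}\Big|\frac{V_0(z_r\pm2\gamma)}r-q\Big|\to0\quad\text{in probability}. \tag{3.8}$$

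On the event of Proposition 3.5, a self-consistent set of size $r$ satisfies $r\le k+V_0(z_r-2\gamma)$. By (3.8), whp this excludes all $r\ge r_1$. If $r<r_1$, the null elements of the set have $|Z_j|\ge z_{r_1}-\gamma\ge t$, so the set lies in $A$.

Thus Lemma 3.1 applies whp. When $R\ge1$ it gives
$$V_0(z_R+2\gamma)\le V\le V_0(z_R-2\gamma).$$
If $R\to\infty$ in probability, choose $M\to\infty$ with $P(R\ge M)\to1$. Then (3.8) proves part 1.

In part 2, a missed signal is either counted in (3.5) or has $|Z_j|\ge\min_{l\in S}|b_l^0|-\sqrt{2\ell}-1-\gamma\to\infty$. Hence $\Pi\to1$. As $k\to\infty$, this forces $R\to\infty$ in probability, and part 1 applies. ∎

## 4 Discussion

The threshold $k_\alpha$ has a simple explanation. The largest entry among the normalized signal columns can be of order $(nk)^{1/\alpha}/\sqrt n$. Shrinking the corresponding coefficient leaves a residual about $\sqrt{\log p}$ times larger in that row. Under heavy tails, a polynomially small fraction of the null columns can be almost entirely concentrated on the same row. SLOPE charges this group only an average penalty of order $\sqrt{\log n}$. The residual reaches that level exactly when $k$ reaches the order of $k_\alpha$.

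Several questions remain. We proved sharpness only when $p$ exceeds a sufficiently large power of $n$, and the range may be wider for smaller $p$. Theorem 2.3 does not cover a bounded number of discoveries. All our results assume independent predictors and Gaussian noise of known variance.

## 5 Appendix

Put $\nu_{ij}^2=\sum_{l\ne i}\xi_{lj}^2$. The moment assumptions give a constant $M_0$ with $\mathbb E\min(\xi_{ij}^2,M_0)\ge3/4$. By Hoeffding's inequality,
$$P(\nu_{ij}^2<n/2)\le e^{-cn}. \tag{5.1}$$
As $N=o(n)$, whp $\|\xi_j\|^2\ge\nu_{ij}^2\ge n/2$ for all $i,j$.

We use three published results.

- **(F1)** (Vershynin, 2012, Theorem 5.39.) Let an $n\times d$ matrix $W$ have independent isotropic rows with bounded sub-Gaussian norms. With probability at least $1-2e^{-cx^2}$, its singular values lie within $C\sqrt d+x$ of $\sqrt n$.
- **(F2)** (Lecué and Mendelson, 2017, Corollary 2.5 of the arXiv version.) Suppose that the i.i.d. rows of $\xi$ satisfy $P(|(\xi h)_1|>1/2)\ge\beta$ for all $K$-sparse unit vectors $h$, and that $n\ge CK\log(ep/K)/\beta^2$. With probability at least $1-e^{-cn\beta^2}$, all such $h$ satisfy $\|\xi h\|^2\ge\beta n/8$.
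- **(F3)** (Bernstein's inequality in Hilbert space; Pinelis, 1994.) If $W_i$ are independent centered vectors with $\|W_i\|\le M$ and $\sum\mathbb E\|W_i\|^2\le v$, then $P(\|\sum W_i\|>C(\sqrt{vs}+Ms))\le2e^{-s}$.

### Proof of Lemma 3.2

Since $\phi(t-y)\le\phi(t)e^{ty}$, each $j\notin S$ satisfies
$$P(j\in A\mid\xi)\le\Psi(t)+2\phi(t)\int_0^te^{-ty}dy\le4\phi(t)/t.$$
Thus $\mathbb E|A\setminus S|=o(K)$. Markov's inequality and a Gaussian union bound give part 1. The same estimate shows that, for events $\mathcal B_j$ determined by $\xi$,
$$P(\mathcal B_j\text{ occurs for some }j\in A)\le K\max_jP(\mathcal B_j). \tag{5.2}$$

Under (D1), apply (F1) with $x=C\sqrt{K\log(ep/K)}$ and take a union bound over all sets of $K$ columns. This proves part 2 for $\xi/\sqrt n$. In particular, its column norms are $1+O(\rho)$, so part 2 also holds for $\bar X$. Part 3 follows.

Under (D2), $P(\|\xi_j\|_\infty>L)\le\kappa nL^{-\alpha}=o(1/K)$. Chebyshev's inequality for the truncated squares gives
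$$P\big(\|\xi_j\|^2>2n,\ \|\xi_j\|_\infty\le L\big)\le n^{-1}\mathbb E\big[\xi_{1j}^4;|\xi_{1j}|\le\sqrt n\big]\le C(n^{-1}+n^{1-\alpha/2})=o(1/K).$$
By (5.2), whp part 2 holds and $\|\xi_j\|^2\le2n$ for all $j\in A$. For unit $h$, the Marcinkiewicz–Zygmund inequality gives $\mathbb E|(\xi h)_1|^\alpha\le C$. The Paley–Zygmund inequality then verifies the hypothesis of (F2) with a constant $\beta$. This proves part 3.

For part 4, note that $\mathbb E\sum_jZ_j^2\mathbf 1\{Z_j^2>8\ell\}\le Cpe^{-2\ell}=o(k)$. Hence $\|X_A'\epsilon\|\le2\|Z_A\|\le C\sqrt{K\ell}$ whp. By (3.2) and (3.1), the subgradient in (3.4) satisfies
$$\|g_B\|^2\le\sum_{i\le K}\lambda_i^2\le CK\ell.$$
Therefore
$$\|Xu^B\|^2=\langle X'\epsilon-g,u^B\rangle\le C\sqrt{K\ell}\,\|u^B\|.$$
Now use part 3 and $K\ell\le\rho^2n$. ∎

### Proof of Lemma 3.3

Under (D1), combine the sub-Gaussian tail bound for $\xi_j'w$ with (5.1).

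In the moment case we truncate, in the manner of Fuk and Nagaev (1971). Put $L_0=\sqrt{n/(s\log n)}$ and $I=\{i:|\xi_{ij}|>L_0\}$. Since $L_0$ is at least a positive power of $n$, there is $c_1>0$ such that
$$\mathbb E|I|\le\kappa nL_0^{-\alpha}=\kappa s(\log n)L_0^{2-\alpha}\le sn^{-c_1}.$$
Thus $\mathbb En^{c_1|I|}\le\exp(n^{c_1}\mathbb E|I|)\le e^s$. With probability at least $1-e^{-s}$, we therefore have $|I|\le2s/(c_1\log n)$. Because $\bar X_j$ is a unit vector, on this event
$$\Big\|\sum_{i\in I}\bar X_{ij}w_i\Big\|\le\sqrt{|I|}\max_i\|w_i\|\le C\sqrt s\,[w].$$

The mean of $\sum_{i\notin I}\xi_{ij}w_i$ has norm at most $\kappa nL_0^{1-\alpha}\max_i\|w_i\|\le sL_0\max_i\|w_i\|$. By (F3), with probability at least $1-2e^{-s}$,
$$\Big\|\sum_{i\notin I}\xi_{ij}w_i\Big\|\le C\Big(s\sum_i\|w_i\|^2\Big)^{1/2}+CsL_0\max_i\|w_i\|=C\sqrt{ns}\,[w].$$
Divide by $\|\xi_j\|$ and apply (5.1). ∎

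### Proof of Lemma 3.4

Fix a row $i$, write $u=u^A$, and regard vectors supported in $A$ as elements of $\mathbb R^A$. Let $\tilde X_j=(\xi_j-\xi_{ij}e_i)/\nu_{ij}$, with $\tilde X_j=0$ if $\nu_{ij}=0$. Let $\tilde X$ consist of these columns for $j\in A$. Let $\tilde u$ solve (3.3) on $A$ with $\tilde X$ in place of $X_A$.

Let $\mathcal F_i$ be generated by $\epsilon$, $A$ and all rows of $\xi$ other than the $i$-th. Then $\tilde u$ is $\mathcal F_i$-measurable. Let $\Omega_i\in\mathcal F_i$ be the event that
$$|A|\le K,\qquad |\epsilon_i|\le3\sqrt N,\qquad \nu_{ij}^2\ge n/2\ \text{ and }\ |\tilde X_j'\epsilon|\le3\sqrt N\ \text{ for all }j.$$
If admissibility holds through the alternative $p\phi(t)/t\to0$, we also include $A=S$ in $\Omega_i$. By (5.1), Gaussian tail bounds and the proof of Lemma 3.2, $\bigcap_i\Omega_i$ holds whp.

*Step 1: the conditional law of the row.* Work on $\Omega_i$. Let $P_i$ and $\mathbb E_i$ denote probability and expectation given $\mathcal F_i$ and the event $\{\max_{j\in A}|\xi_{ij}|\le L\}$.

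Given $\epsilon$, membership of $j$ in $A$ depends only on $(\xi_j,\omega_j)$. Hence the entries $\xi_{ij}$, $j\in A$, are independent under $P_i$. Relative to its original law, $\xi_{ij}$ has density proportional to $f_j(x)\mathbf 1\{|x|\le L\}$. Here $f_j=1$ for $j\in S$, and otherwise
$$f_j(x)=\frac{\pi(Z_j(x))}{\pi(Z_j(0))},\qquad Z_j(x)=\frac{\nu_{ij}\tilde X_j'\epsilon+x\epsilon_i}{(\nu_{ij}^2+x^2)^{1/2}}.$$

For $|x|\le L$ we have $|Z_j(x)-Z_j(0)|\le C|x|\sqrt{N/n}$. The function $\log\pi$ is $2t$-Lipschitz. Since either $A=S$ or $N=O(\log n)$, it follows that
$$|\log f_j(x)|\le\theta|x|,\qquad \theta:=C\log n/\sqrt n,\qquad e^{\theta L}=n^{C\tau}=n^{o(1)}.$$
The normalizing constant of the density is at least $1-L^{-2}-\theta\ge1/2$. Splitting at $|\xi_{ij}|=1/\theta$ gives
$$\mathbb E\big[\xi_{ij}^2e^{\theta|\xi_{ij}|};|\xi_{ij}|\le L\big]\le e+n^{o(1)}\kappa\theta^{\alpha-2}\le3.$$

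Put $L_1=L/\log n$ and $\zeta_j=\xi_{ij}\mathbf 1\{|\xi_{ij}|\le L_1\}$. Using $|f_j(x)-1|\le\theta|x|e^{\theta|x|}$, we obtain
$$\mathbb E_i\zeta_j^2\le6,\qquad |\mathbb E_i\zeta_j|\le2\kappa L_1^{1-\alpha}+6\theta,\qquad P_i(|\xi_{ij}|>L_1)\le n^{o(1)}L^{-\alpha}.$$
Recall that $KL^{-\alpha}\le1/n$ and $K\log n\le L^2\le n$. Hence $\sum_{j\in A}|\mathbb E_i\zeta_j|\le CL$. Also, the $P_i$-probability that three or more of the entries exceed $L_1$ in magnitude is at most $n^{-3+o(1)}$.

Apply Bernstein's inequality to the $\zeta_j^2$ and to the $\zeta_j\tilde u_j/\nu_{ij}$. Then add the at most two remaining entries, each bounded by $L$. With $P_i$-probability at least $1-Cn^{-2}$,
$$\sum_{j\in A}\xi_{ij}^2\le CL^2,\qquad \Big|\sum_{j\in A}\frac{\xi_{ij}\tilde u_j}{\nu_{ij}}\Big|\le C\,\frac{\sqrt{K\log n}+L_1\log n+L}{\sqrt n}\,\|\tilde u\|_\infty\le C\tau\|\tilde u\|_\infty.$$
Moreover, $|X_{ij}-\xi_{ij}/\nu_{ij}|\le X_{ij}^2$ when $|\xi_{ij}|\le\nu_{ij}$. A union bound and Lemma 3.2(2) show that whp, for every $i$ and its associated $\tilde u$,
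$$\|x_i\|\le C\tau,\qquad |x_i'\tilde u|\le C\tau\|\tilde u\|_\infty. \tag{5.3}$$

*Step 2: restoring the row.* Let $D=\operatorname{diag}\big((1-X_{ij}^2)^{1/2}\big)_{j\in A}$, so that $X_A=\tilde XD+e_ix_i'$. Put $h=u-\tilde u$ and $\tilde g=\tilde X'(\epsilon-\tilde X\tilde u)$. By (3.4) and monotonicity of $\partial J$,
$$\langle X_A'(\epsilon-X_Au)-\tilde g,h\rangle\ge0.$$
Since the $i$-th row of $\tilde X$ vanishes, this rearranges to
$$\|X_Ah\|^2\le\big\langle(D-I)\tilde g+(\epsilon_i-x_i'\tilde u)x_i,\ h\big\rangle+\big\langle\tilde X(I-D)\tilde u,\ X_Ah\big\rangle.$$
We have $0\le1-D_{jj}\le X_{ij}^2$ and $\|\tilde g\|_\infty\le\lambda_1\le C\sqrt N$. The columns of $\tilde X$ have unit length. Therefore
$$\|(D-I)\tilde g\|\le C\sqrt N\|x_i\|^2,\qquad \|\tilde X(I-D)\tilde u\|\le\|x_i\|^2\|\tilde u\|_\infty.$$
Lemma 3.2(3) and (5.3) now give
$$\|h\|\le C\tau(\sqrt N+\|\tilde u\|_\infty)\le C\tau(\sqrt N+\|u\|_\infty+\|h\|).$$
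As $\tau\to0$, the last term can be absorbed into the left side. Finally,
$$|x_i'u|\le|x_i'\tilde u|+\|x_i\|\|h\|\le C\tau(\sqrt N+\|u\|_\infty).\qquad∎$$

### Proof of Proposition 3.5

For each $j\le p$, put
$$v^{(j)}=Xu^{A\setminus\{j\}},\qquad h^{(j)}=u^A-u^{A\setminus\{j\}},$$
and let $H=\max_j\|h^{(j)}\|$. Then $h^{(j)}=0$ for $j\notin A$. Also $h_j^{(j)}=u_j^A$, so $\|u^A\|_\infty\le H$.

The set $A\setminus\{j\}$, its columns and $v^{(j)}$ are jointly independent of $\xi_j$. By Lemma 3.3, the variables
$$G_j=|Z_j|+\min\Big\{\sqrt{3N},\ \frac{|X_j'v^{(j)}|}{C_1[v^{(j)}]}\Big\}\qquad(0/0:=0)$$
have the required tails. Taking $s=3N$ in that lemma shows that whp
$$|X_j'v^{(j)}|\le C_1[v^{(j)}]\min\{G_j,\sqrt{3N}\}\quad\text{for all }j. \tag{5.4}$$

Fix $j\in A$. Let $g$ and $g^{(j)}$ be the subgradients in (3.4) for $A$ and $A\setminus\{j\}$. Monotonicity gives
$$0\le\langle g-g^{(j)},h^{(j)}\rangle=-\|Xh^{(j)}\|^2+\big(X_j'\epsilon-X_j'v^{(j)}-g^{(j)}_j\big)h^{(j)}_j.$$
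By Lemma 3.2 and (5.4),
$$H\le C\sqrt N\big(1+\max_j[v^{(j)}]\big). \tag{5.5}$$

Under (D1), Lemma 3.2(4) gives $[v^{(j)}]\le C\rho$. Under (D2), Lemma 3.4 gives
$$\|v^{(j)}\|_\infty\le\|Xu^A\|_\infty+C\tau H\le C\tau(\sqrt N+H).$$
Since $\tau/\sqrt{\log n}=\rho/\sqrt N$, in both cases $[v^{(j)}]\le C\rho(1+H/\sqrt N)$. Substituting this in (5.5) and using $\rho\to0$, we get
$$H\le C\sqrt N,\qquad \max_j[v^{(j)}]\le C\rho. \tag{5.6}$$

Next, whp
$$\max_{j\in A}\|(X_A'X_A-I)e_j\|\le C\rho. \tag{5.7}$$
Under (D1), this follows from Lemma 3.2(2). Under (D2), the diagonal of $X_A'X_A-I$ vanishes. Apply Lemma 3.3 conditionally, with $s=3N$ and with $w_i$ the rows of $X_{A\setminus\{j\}}$, and take a union bound over $j\le p$. This proves (5.7), because whp
$$[w]\le\sqrt{K/n}+C\tau/\sqrt{\log n}\le C\rho/\sqrt N.$$

Finally,
$$T_j-b_j^0-Z_j=(\|X_j\|-1)Z_j-X_j'v^{(j)}-e_j'(X'X-I)h^{(j)}.$$
The first term has magnitude at most $C\rho|Z_j|$. The second is bounded by (5.4) and (5.6). The third vanishes for $j\notin A$, and has magnitude at most $C\rho\sqrt N$ for $j\in A$ by (5.6) and (5.7). ∎

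### Proof of Lemma 3.6

Given $\xi$, the variables $Z_j,Z_l$ are jointly normal, with unit variances and correlation $\bar X_j'\bar X_l$. The Gaussian maximal correlation inequality and (5.1) give, for $j\ne l$,
$$\big|\operatorname{Cov}(\mathbf 1\{|Z_j|\ge z\},\mathbf 1\{|Z_l|\ge z\})\big|\le\mathbb E|\bar X_j'\bar X_l|\le2/\sqrt n+2e^{-cn}.$$
Chebyshev's inequality proves the first claim for each fixed $z$. Monotonicity and the continuity of $\Psi$ make the convergence uniform.

Now let $N=O(\log n)$. Call column $j$ *flat* if $\|\bar X_j\|_\infty\le n^{-c_1}$. For a small enough $c_1\in(0,1/2)$, a column fails to be flat with probability at most
$$Cn^{1-\alpha(1/2-c_1)}+e^{-cn}\le n^{-c_1},$$
where we take $\alpha=4$ under (D1). Whp there are $p'=(1-o(1))p$ flat null columns. By Lemma 3.3 with $s=3N$, whp any two distinct flat columns satisfy $|\bar X_j'\bar X_l|\le n^{-c_1/2}$.

Fix such a $\xi$. On $[-\log n,\log n]^2$, the joint density of two flat scores is at most $1+Cn^{-c_1/2}\log^2n$ times the product of their densities. Outside this square the mass is at most $2e^{-(\log n)^2/2}=o(n^{-1}p^{-2})$. Hence, when $p\Psi(z)\ge1$, the flat columns contribute to $V_0(z)$ a count with mean $\mu=p'\Psi(z)$ and variance at most $\mu+n^{-c_1/3}\mu^2$. The contribution of the other columns has unconditional mean at most $n^{-c_1}p\Psi(z)$.

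Fix $\eta>0$. Consider the $O(\log n)$ points $z$ at which $p\Psi(z)=p(1+\eta)^{-i}\ge M/(1+\eta)$, for $i=0,1,\dots$. By the Chebyshev and Markov inequalities, the probability that the relative error exceeds $\eta$ at one of these points is
$$O(1/M+n^{-c_1/3}\log n)+o(1)\to0.$$
Interpolate by monotonicity and let $\eta\downarrow0$. ∎

### Proof of Theorem 2.2

Columns dominated by one entry also drive the counterexample of Lecué and Mendelson (2017). Here they have unit length, and they act as a group through the sorted penalty.

*Step 1: construction.* Take $\sigma=1$ and put
$$a_0=64(1+\delta)\sqrt\alpha,\qquad a=a_0\sqrt{\log n/\log p}.$$
Let $C_0\ge\alpha+1$ be large enough that $a\le1/10$. Let $W$ equal $a\sqrt n$ with probability $1/(nk)$, equal $n$ with probability $n^{-\alpha}$, and equal 1 otherwise. The entries of $\xi$ are independent copies of $W/\sqrt{\mathbb EW^2}$ with independent symmetric signs. Their $\alpha$-th moments are bounded, because
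$$\mathbb EW^2\ge1,\qquad \mathbb EW^\alpha\le2+a_0^\alpha k_\alpha/k.$$
Set $S=\{1,\dots,k\}$ and $b_j^0=(k+1-j)\sqrt n$ for $j\in S$. The signal condition in (1.2) holds since $\log p=o(n)$.

With probability tending to $1/e$, exactly one entry of the signal columns has $W=a\sqrt n$ and all the others have $W=1$. Condition on this event and on the position of that entry, say in row $i$.

By (F1) applied to the matrix of signs, whp the singular values of $X_S$ lie in $[1/2,2]$. Since $k/n=o(a^2)$, the rows $x_l$ of $X_S$ satisfy
$$a/2\le\|x_i\|\le2a,\qquad \|x_l\|\le\sqrt{k/n}\quad(l\ne i).$$

Put $\Sigma=X_S'X_S$ and $\lambda_S=(\lambda_1,\dots,\lambda_k)'$. Define $\tilde b$, supported on $S$, by
$$\tilde b_S=b_S^0+\Sigma^{-1}(X_S'\epsilon-\lambda_S).$$
Then $\|\tilde b-b^0\|=O_P(\sqrt{k\log p})=o_P(\sqrt n)$. Whp $\tilde b_S$ is therefore positive and decreasing, so $J(\tilde b)=\langle\lambda_S,\tilde b_S\rangle$. Its residual is
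$$\tilde\epsilon=Y-X\tilde b=P^\perp\epsilon+w,\qquad w=X_S\Sigma^{-1}\lambda_S,$$
where $P^\perp$ projects onto the orthogonal complement of the columns of $X_S$. We have $X_S'\tilde\epsilon=\lambda_S$. Whp, $\|w\|\le C\sqrt{k\log p}$ and $\|\tilde\epsilon\|\le2\sqrt n$.

*Step 2: one coordinate of $w$ is large.* The law of $X_S$ is invariant under changes of column signs. Given $X_S$ up to these signs, $w_l$ is a Rademacher sum with coefficients $\lambda_j(\Sigma^{-1}x_l)_j$. Its standard deviation $s_l$ lies between $\lambda_k\|x_l\|/4$ and $4\lambda_1\|x_l\|$. Also,
$$\sqrt{\log p}\le\lambda_k\le\lambda_1\le2(1+\delta)\sqrt{\log p}.$$
Hoeffding's inequality gives, whp,
$$\max_{l\ne i}|w_l|\le C\sqrt{k\log p\,\log n/n}. \tag{5.8}$$
The Paley–Zygmund inequality gives $P(|w_i|\ge s_i/2)\ge3/16$, and Chebyshev's inequality gives $P(|w_i|>4s_i)\le1/16$. Hence, with probability at least $1/8-o(1)$,
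$$4(1+\delta)\sqrt{\alpha\log n}\le|w_i|\le64(1+\delta)a_0\sqrt{\log n}. \tag{5.9}$$
From now on we work on (5.9), discarding events of vanishing probability.

*Step 3: $\tilde b$ does not solve (1.1).* Let $Q$ be the set of null columns with $W=n$ in row $i$ and $W=1$ in every other row. Each null column belongs to $Q$ independently, with probability at least $n^{-\alpha}/3$. Thus $|Q|\ge pn^{-\alpha}/4$ whp.

Since $(P^\perp\epsilon)_i=O_P(1)$, every $j\in Q$ satisfies
$$|X_j'\tilde\epsilon|\ge\frac{n|\tilde\epsilon_i|-\sqrt n\|\tilde\epsilon\|}{\sqrt{n^2+n}}\ge2(1+\delta)\sqrt{\alpha\log n}.$$
By (3.1), the average of $\lambda_1,\dots,\lambda_{|Q|}$ is at most $(1+\delta)\sqrt{2\log(4en^\alpha/q)}$, which is smaller. So $X'\tilde\epsilon$ violates the first property in (3.2), and $\tilde b$ is not a solution.

*Step 4: no sparse vector does better than $\tilde b$.* Let $w^-$ be $w$ with its $i$-th coordinate set to zero. By (5.8), $[w^-]\le C\sqrt{k\log p/n}\to0$. The null columns are independent of $w^-$, so Lemma 3.3 gives $\max_{j\notin S}|X_j'w^-|=o(\sqrt{\log p})$ whp. A Gaussian union bound gives $\max_j|X_j'P^\perp\epsilon|\le\sqrt{2\log p}$ whp. Consequently,
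$$\max_{j\notin S}|X_j'\tilde\epsilon|\le\Big(\sqrt2+\frac{64(1+\delta)a_0}{\sqrt{C_0}}+o(1)\Big)\sqrt{\log p}\le\lambda_n.$$
The last inequality holds for large $C_0$, since $\lambda_n\ge(1+\delta-o(1))\sqrt{2(1-1/C_0)\log p}$.

Let $b$ have at most $n$ non-zero coordinates. Assign the largest penalties to its non-zero coordinates in $S$, in decreasing order of magnitude. Assign the next penalties to its other non-zero coordinates. The rearrangement inequality gives
$$J(b)\ge\langle\lambda_S,b_S\rangle+\lambda_n\|b_{S^c}\|_1\ge\langle X'\tilde\epsilon,b\rangle.$$
Write $F$ for the objective in (1.1). By convexity of the loss and the identity $J(\tilde b)=\langle X'\tilde\epsilon,\tilde b\rangle$,
$$F(b)-F(\tilde b)\ge J(b)-\langle X'\tilde\epsilon,b\rangle\ge0.$$
Since $\tilde b$ is not a minimizer, neither is $b$.

Every solution therefore has $R>n$, and so $V/R\ge1-k/n$. Removing the conditioning of Step 1, this happens with probability at least $1/(8e)-o(1)$. ∎
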